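# Fast deterministic one-pass truncated SVD: spectral error factor $n^{0.147}$ at fixed rank

Claude

*Autonomous unpublished manuscript*

**Summary**

A deterministic one-pass method is given for the rank-$r$ truncated singular value decomposition (SVD) of an arbitrary real $n\times N$ matrix, $n\le N$. We use the model of Shishkin, Shalaginov and Bopardikar: exact real arithmetic, in which products and symmetric eigendecompositions of order $m$ cost $O(m^{2+\rho})$. Like their method, ours takes $O(nNr^\rho)$ operations. For fixed $r$, their spectral error bound and that of Frequent Directions exceed the optimal error by a factor of order at least $\sqrt n$. We reduce this factor to $O(n^{1/3+\delta})$ with classical matrix multiplication, and to $O(n^{0.147})$ with the recent bounds for rectangular multiplication. The same factorization is within $1+\varepsilon$ of optimal in the Frobenius norm. Here $\delta,\varepsilon>0$ are arbitrary constants.

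**KEYWORDS**

deterministic algorithms, expander graphs, one-pass computation, singular value decomposition, spectral norm

## 1 | INTRODUCTION

The truncated SVD gives the best rank-$r$ approximation of a matrix $X\in\mathbb R^{n\times N}$, $n\le N$. Its spectral error is $\sigma_{r+1}(X)$, and its Frobenius error is $\tau_{r+1}(X)=(\sum_{i>r}\sigma_i^2(X))^{1/2}$. Randomized methods come close to both values quickly [2, 3], and for $r=1$ a polylogarithmic spectral ratio suffices even in one pass [4]. Deterministic methods are far behind in the spectral norm, since a fixed starting vector may be orthogonal to the leading singular vectors.

Shishkin, Shalaginov and Bopardikar [1] gave a deterministic one-pass method of cost $O(nNr^\rho)$, where $2+\rho$ is the exponent of the matrix multiplication routine. Their main theorem bounds the two errors by

$$3(\log_2(n/r)+1)\,\tau_{r+1}\qquad\text{and}\qquad 3(\log_2(n/r)+1)\sqrt{n-r}\,\sigma_{r+1}.$$

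The best published guarantee we know of at this cost is that of Frequent Directions [5]. It gives a Frobenius factor $1+\varepsilon$ and a spectral factor $O(\sqrt{n/r})$. The bound for strong rank-revealing QR [6] is of order at least $\sqrt{rn}$. The deterministic methods of Bhattacharjee et al. [7] and Ivan and Vladu [8] have additive errors of order at least $\varepsilon n$ for bounded $n\times n$ matrices, at a cost polynomial in $1/\varepsilon$. For fixed rank and cost $O(nN)$, none of these bounds gives a spectral factor polynomially smaller than $\sqrt n$.

We obtain such a factor, while keeping the single pass, the cost $O(nNr^\rho)$ and the Frobenius factor $1+\varepsilon$. For fixed $r$ the results are as follows.

| Multiplication routine | Spectral factor at cost $O(nN)$ |
|---|---|
| classical, $\rho=1$ | $O(n^{1/3+\delta})$ |
| Strassen | $O(n^{0.309})$ |
| Coppersmith–Winograd, $\rho=0.376$ | $O(n^{0.215})$ |
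| square, $\rho$ close to $1/4$ [9] | $O(n^{1/6+\delta})$ |
| rectangular [10] | $O(n^{0.147})$ |

The last bound extends to $O(r\,n^{0.147})$ for $r\le n^{1/7}$. When both methods use the same square multiplication routine, the gain over Frequent Directions is polynomial for $r\le n^{1/4-\eta}$, with any fixed $\eta>0$.

The method merges and truncates blocks of columns and recovers the right factor in reverse order, as in [1]. It also watches the discarded columns and protects directions in which they accumulate, an idea from online PCA [11]. Sampling low-rank matrices along an expander is known from [7, 12], and determinant arguments related to Lemma 4 appear in [6, 13]. The new part is how the discarded columns are watched. Only a small fraction of their rows is sketched. These rows are chosen on the fly to carry little mass, yet they come from an explicit family that cannot miss a dominant direction.

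The results are asymptotic, and no numerical simulations are reported.

We write $A[R]$ for the submatrix of $A$ formed by the rows in $R$, and call $\|A\|_F^2$ the *mass* of $A$. Singular values beyond the rank are zero. Throughout, $\sigma=\sigma_{r+1}(X)$ and $\tau=\tau_{r+1}(X)$.

Section 2 describes the method, Section 3 bounds its cost, and Section 4 bounds its error. Section 5 concludes.

## 2 | METHOD DESCRIPTION

Let $1\le r\le\operatorname{rank}X$. We seek $U\in\mathbb R^{n\times r}$, $V\in\mathbb R^{N\times r}$ and a diagonal $Q$ such that

$$U^TU=V^TV=I,\qquad Q>0,\qquad XV=UQ. \tag{1}$$

These conditions imply $UQV^T=XVV^T$ and $V^TX^TXV=Q^2$.

As in [1], arithmetic is exact. For a fixed $\rho\in(0,1]$, a product or a symmetric eigendecomposition of order $m$ is assumed to cost $O(m^{2+\rho})$ operations.

**Sketches.** The Frequent Directions sketch [5] of size $\ell$ appends the columns of a matrix $A$ to a matrix $S$. Whenever $S$ has $2\ell$ columns, it is rotated to its right singular basis, each $\sigma_i^2(S)$ is replaced by $\max(\sigma_i^2(S)-\sigma_\ell^2(S),0)$, and zero columns are dropped. Thus $S=AW$ with $\|W\|_2\le1$. At all times,

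$$0\preceq AA^T-SS^T\preceq\frac{\tau_{j+1}^2(A)}{\ell-j}\,I,\qquad 0\le j<\ell. \tag{2}$$

Indeed, each reduction adds to $E=AA^T-SS^T$ a positive semidefinite matrix whose trace is at least $\ell$ times its norm. Since $E\preceq AA^T$, we get $\ell\|E\|_2\le\operatorname{tr}E\le j\|E\|_2+\tau_{j+1}^2(A)$.

The main idea is to apply a large sketch to only a fraction $1/t$ of the rows. If those rows also carry at most a fraction $1/t$ of the mass, then the error in (2) shrinks in the same proportion as the squared norm of a typical sampled vector. The resolution of the large sketch is then obtained at a fraction of its cost.

**Parameters.** The user chooses constants $\delta,\varepsilon\in(0,1)$ and integers $1\le\ell\le n$ and $1\le t\le\sqrt n$. Implied constants may depend on $\delta$, $\varepsilon$ and $\rho$. Put

$$\gamma=\delta/20,\qquad \nu=\lceil4/\gamma\rceil,\qquad p=r(1+\lceil1/\gamma\rceil),\qquad k=r+p.$$

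Let $h$ and $c_0$ be the least powers of two with $h\ge n^\gamma$ and $c_0\ge20\nu^2$. Put $q=c_0h$ and $b=h^3$. Let $J$, $e$, $\kappa$ be the least integers such that

$$2^J>2np,\qquad L:=2^e\ge2(J+1)q^2t,\qquad K:=h^\kappa\ge800\,c_0^\nu r^2Le. \tag{3}$$

We assume that $n$ exceeds a constant depending only on $\delta$; Remark 1 covers the other case. Since $J$ and $e$ are $O(\log n)$, we then have

$$\begin{gathered}L\le h^3t\le n,\qquad (p+1)L\le K\le h^5r^2t,\qquad \kappa\le\nu,\\ p\le hr,\qquad 2np\le n^3,\qquad \max(n,2^{J+1}L)\le q^\nu.\end{gathered} \tag{4}$$

**Row sets.** A *node* is a pair $y=(w,s)$, where $w\in\mathbb F_2^{J+1}$ will name a window of the stream and $s\in\mathbb F_2^e$ is one of $L$ *labels*. We now attach a set of rows $R_y$ to each node.

By padding bit strings with zeros, regard row indices and nodes as elements of the $\mathbb F_2$-vector space of polynomials over $\mathbb F_q$ of degree below $\nu$. Fix an irreducible polynomial $\phi$ of degree $\nu$. For $a\in\mathbb F_q$, put

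$$\pi_a(f)=\big((f^{h^j}\bmod\phi)(a)\big)_{j=0}^{\kappa-1}\in\mathbb F_q^\kappa.$$

Guruswami, Umans and Vadhan [14, Theorem 3.3] proved that every set $\mathcal S$ of at most $h^\kappa$ such polynomials satisfies

$$\sum_a|\pi_a(\mathcal S)|\ge\big(q-(\nu-1)(h-1)\kappa\big)|\mathcal S|.$$

With our parameters this gives

$$\frac1q\sum_{a}|\pi_a(\mathcal S)|\ge\frac{19}{20}|\mathcal S|\qquad\text{whenever }|\mathcal S|\le K. \tag{5}$$

Each $\pi_a$ is $\mathbb F_2$-linear because $h$ is a power of two, as observed in [15]. Call $a$ *regular* if $s\mapsto\pi_a(0,s)$ is injective.

Let $g=q^\kappa/L$, which is a power of two. Compose each $\pi_a$ with an $\mathbb F_2$-linear bijection onto $\mathbb F_g\times\mathbb F_2^e$, and keep the name $\pi_a$. This preserves (5). For regular $a$, choose the bijection so that $\pi_a(0,s)=(0,s)$.

Define a bipartite graph on two copies of $\mathbb F_g\times\mathbb F_2^e$ by

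$$(x,\alpha)\sim(x',\alpha')\iff\alpha+\alpha'=\big(\operatorname{Tr}(x\,x'^{\,j})\big)_{j=1}^e, \tag{6}$$

where $\operatorname{Tr}:\mathbb F_g\to\mathbb F_2$ is the field trace. The right side is the powering construction of [16]. Finally, set

$$R_y=\{i:\ \pi_a(i)\sim\pi_{a'}(y)\text{ for some }a\text{ and some regular }a'\}.$$

For regular $a'$ we have $\pi_{a'}(w,s)=\pi_{a'}(w,0)+(0,s)$. Hence $i,w,a,a'$ determine exactly one $s$ for which (6) holds. Consequently,

$$\text{for each }w,\text{ every row lies in at most }q^2\text{ of the }L\text{ sets }R_{(w,s)}. \tag{7}$$

**Organization of the stream.** Discarded columns are handled in *packets*. Consecutive packets form *phases*, and each phase has a fixed threshold $\theta$. Within a phase, packets are grouped in two independent ways.

- An *epoch* ends with each packet that raises an alarm, as defined in Step III.
- A *run* closes with the packet that brings its mass to $\theta$ or more. Runs are numbered from $0$. Their numbers stay below $2^J$ by Lemma 4.

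The last epoch and the last run may be cut short by the end of the phase.

For $0\le j\le J$ and $0\le i<2^{J-j}$, the runs $i2^j,\dots,(i+1)2^j-1$ form a *window* of level $j$. It closes when the last of these runs closes. The windows form a binary tree, and we name them by distinct elements of $\mathbb F_2^{J+1}$. Each packet lies in $J+1$ windows.

Each packet also receives a label. For $y=(w,s)$, let $D_y$ consist of the packets in window $w$ with label $s$. The *monitor* of $y$ is a sketch $S_y$ of size $\ell$ of the matrix $D_y[R_y]$.

The method keeps a matrix $Z$ of protected unit vectors. Initially $Z$ is empty and $\theta=0$. Opening a phase empties $Z$, deletes all monitors, and starts a new epoch and run $0$. Steps I–III below are carried out together, in one pass over the columns.

**I.** Maintain a sketch $S_0=XW_0$ of size $\ell_0=r+\lceil r/\varepsilon\rceil$. Store the small right multipliers used in its reductions.

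**II.** Let $B$ consist of the first $k$ columns of $X$, or of all columns if $N\le k$. For each subsequent group $X'$ of $k$ columns (the last may be shorter), form $A=[B\ X']$. Choose an orthogonal matrix $[G\ G']$ such that $G$ has $k$ columns, and its range contains $r$ leading right singular vectors of $A$ and all columns of $A^TZ$. Replace $B$ by $AG$, store $G$, and discard $AG'$. Then

$$Z^TAG'=0,\qquad \|AG'\|_2\le\sigma_{r+1}(A). \tag{8}$$

The columns discarded in $b$ consecutive merges form a packet $P$; the last packet may be shorter. Let $\beta$ be the sum of $\sigma_{r+1}^2(A)$ over these merges. If $P\ne0$, perform Step III before the next merge.

**III.** Process $P$ as follows.

1. If $\beta>\theta$, open a new phase with $\theta=2\beta$.
2. Choose a label $s$ such that, for all $J+1$ windows $w$ containing $P$,
$$|R_{(w,s)}|\le n/t,\qquad \|P[R_{(w,s)}]\|_F^2\le\|P\|_F^2/t. \tag{9}$$
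For each of these windows, feed $P[R_{(w,s)}]$ to the monitor of $(w,s)$.
3. If some row has mass at least $\theta$ in the current epoch, raise an *alarm*, and let $z$ be the coordinate vector of that row.
4. Otherwise, examine the windows that have just closed and lie entirely in the current epoch. If one of their monitors has $\|S_y\|_2^2\ge\theta$, raise an alarm. Let $z$ be a leading left singular vector of that $S_y$, extended by zeros outside $R_y$.
5. If an alarm was raised, append $z$ to $Z$ and end the epoch. If $Z$ now has $p$ columns, open a new phase with threshold $2\theta$.

**IV.** After the pass, $B=XW_1$, where $W_1$ has orthonormal columns. Recover $W_0$ and $W_1$ by multiplying the stored factors in reverse order. Compute an orthonormal basis $\Omega=[W_0\ W_1]C$ of the range of $[W_0\ W_1]$. Then $X\Omega=[S_0\ B]C$ is available without reading $X$ again. Compute its rank-$r$ truncated SVD $UQ\widetilde V^T$, and return $U$, $Q$ and $V=\Omega\widetilde V$.

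*Remark 1.*

- A label satisfying (9) exists. By (7) and (3), the average over $s$ of
$$\sum_w\left(\frac{|R_{(w,s)}|}{n}+\frac{\|P[R_{(w,s)}]\|_F^2}{\|P\|_F^2}\right)$$
is at most $2(J+1)q^2/L\le1/t$. The method takes a minimizing label.
- For $n$ below the constant mentioned before (4), use only Steps I and IV, with $\ell_0=n+1$ and without $W_1$. Then $S_0S_0^T=XX^T$, so the result is the exact truncated SVD, at cost $O(N)$.

## 3 | ASYMPTOTICAL COMPUTATIONAL COST OF THE ALGORITHM

Let $\mu(d,\ell)\ge d$ be such that a thin SVD of any matrix with at most $d$ rows and $c\le2\ell$ columns costs at most $c\,\mu(d,\ell)$ operations.

**Theorem 1.** *The method is deterministic, reads each column of $X$ once, and takes*

$$O\big(nNr^\rho+N\mu(n/t,\ell)\log n\big) \tag{10}$$

*operations. It stores $O(n^{1+\delta}(\ell+r)+Nr)$ numbers, apart from the workspace of the multiplication and eigenvalue routines.*

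We first record two admissible values of $\mu$. The second uses a result of Uznański [10, Corollary 1.2]: in characteristic zero, for fixed $\alpha\ge1/2$ and $\eta>0$, an $m\times m^\alpha$ matrix can be multiplied by an $m^\alpha\times m$ matrix in

$$O\big(m^{1+\alpha+1/(4\alpha)+\eta}\big) \tag{11}$$

operations. As usual, the same exponent holds when the three dimensions are permuted.

**Lemma 1.** *One may take $\mu(d,\ell)=O(d\ell^\rho)$. If $\rho\le0.4$, $d\le n^{0.8535}$ and $\ell=\lceil n^{0.707}\rceil$, one may take $\mu(d,\ell)=O(n^{0.99995})$.*

*Proof.* For the first bound, diagonalize the smaller of the two Gram matrices, and compute all products in square blocks.

For the second, use the Gram matrix of order $c$. Its eigendecomposition costs $c\cdot O(\ell^{1.4})=c\cdot O(n^{0.99})$. Two products remain, both with dimensions $c,c,d$.

Put $x=0.8535$ and $\eta=10^{-5}$. Choose a positive multiple $u\le0.707$ of $\eta$ such that $c=O(n^u)$ and $n^u\le cn^\eta$. Only finitely many values of $u$ occur, so the constants below are uniform. By (11) with $\alpha=x/u$, the products cost

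$$O\big(n^{u+x+u^2/(4x)+\eta}\big)\le c\cdot O\big(n^{x+0.707^2/(4x)+2\eta}\big).$$

Since $x+0.707^2/(4x)<0.99992$, the bound follows. □

*Proof of Theorem 1.* Both $k$ and $\ell_0$ are $\Theta(r)$. Steps I and II perform $O(N/r)$ reductions and merges, each at cost $O(nr^{1+\rho})$. The matrix $[G\ G']$ is found by diagonalizing $MM^T$, where $M$ lists the at most $k$ vectors that the range of $G$ must contain.

In Step IV, going backwards through one stored factor takes one product of order $O(r)$. This yields the rows of $W_0$ or $W_1$ for the corresponding group of columns, together with the multiplier for the earlier groups. The rest of Step IV involves matrices with $O(r)$ columns. Its total cost is $O(Nr^{1+\rho})$.

The finite fields, $\phi$, and the bijections are constructed deterministically in $q(\log n)^{O(1)}$ operations, using [17] and elimination over $\mathbb F_2$.

Computing the row masses of all packets costs $O(nN)$. For one packet, solve (6) for $s$ for every choice of $i,w,a,a'$. This lists the relevant row sets and finds the label in $nq^2(\log n)^{O(1)}=O(nb)$ operations. The same bound covers the counters and resets. There are $O(N/b+1)$ packets and $b\le N$, so this work totals $O(nN)$.

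Each discarded column enters at most $J+1$ monitors, which have at most $n/t$ rows by (9). A reduction in a monitor follows at least $\ell$ insertions. The test at the closing of a window involves no more columns than were inserted. Thus the monitors cost $O(N\mu(n/t,\ell)\log n)$, which proves (10).

By (7), the monitors of the current windows occupy $O(Jq^2n\ell)$ numbers. A packet occupies $O(nbr)$, and the stored factors occupy $O(Nr)$. □

## 4 | ACCURACY

**Theorem 2.** *Let $1\le r\le\operatorname{rank}X$, $1\le\ell\le n$ and $1\le t\le\sqrt n$. The output of the method satisfies (1) and*

$$\|X-UQV^T\|_2^2\le n^\delta\left(r^2t(t+r)\,\sigma^2+\frac{\tau^2}{\ell}\right). \tag{12}$$

*It also satisfies*

$$\|X-UQV^T\|_F^2\le(1+\varepsilon)\tau^2,\qquad \|X-UQV^T\|_2^2\le\sigma^2+\frac{\varepsilon\tau^2}{r}. \tag{13}$$

The bounds (13) are inherited from Frequent Directions. The new statement is (12). Its term $\tau^2/\ell$ is the error of a sketch of size $\ell$, while (10) pays for such a sketch on only $n/t$ rows. Balancing the parameters gives two corollaries, which are proved at the end of the section.

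**Corollary 1.** *Let $r\le n^{1/4}$ and*

$$\lambda=\min\left\{(n/r^3)^{1/(1+2\rho)},\ (n/r^4)^{1/(1+\rho)}\right\}.$$

*In one pass and $O(nNr^\rho)$ operations, the method attains (1), (13) and*

$$\|X-UQV^T\|_2=O\left(n^\delta\sqrt{\frac{n}{r\lambda}}\right)\sigma.$$

*For fixed $r$ the factor is $O(n^{\rho/(1+2\rho)+\delta})$. For $\rho=1$ it is $O(n^{1/3+\delta})$ whenever $r\le n^{1/6}$.*

**Corollary 2.** *Let $\rho\le0.4$ and $r\le n^{1/7}$, and let the monitors use the multiplication (11). In one pass and $O(nNr^\rho)$ operations, the method attains (1), (13) and*

$$\|X-UQV^T\|_2=O(r\,n^{0.147})\,\sigma.$$

*The storage bound of Theorem 1 is then $O(n^{1.71}+Nr)$.*

Theorem 2 of [1] also asserts that $U=V$ for symmetric $X$. We make no such claim: for $X=-I$, condition (1) forces $U=-V$.

The proof of Theorem 2 begins with two lemmas on the row sets.

**Lemma 2.** *Attach vectors $A_u$ and $B_v$ of a Euclidean space to the left and right vertices of the graph (6). Then*

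$$\sum_{u\sim v}\langle A_u,B_v\rangle\ge\frac1L\sum_{u,v}\langle A_u,B_v\rangle-\sqrt{ge}\,\Big(\sum_u\|A_u\|^2\Big)^{1/2}\Big(\sum_v\|B_v\|^2\Big)^{1/2}.$$

*Proof.* Let $\Gamma$ be the biadjacency matrix. The Fourier transform on $\mathbb F_2^e$ splits $\Gamma$ into blocks indexed by $\chi\in\mathbb F_2^e$:

$$\Gamma_\chi(x,x')=(-1)^{\operatorname{Tr}(x f_\chi(x'))},\qquad f_\chi(x')=\sum_{j=1}^e\chi_jx'^{\,j}.$$

The block $\chi=0$ corresponds to the matrix $\mathbf 1\mathbf 1^T/L$.

For $\chi\ne0$, the $(x',x'')$ entry of $\Gamma_\chi^T\Gamma_\chi$ is $g$ if $f_\chi(x')=f_\chi(x'')$, and is zero otherwise. The polynomial $f_\chi$ has degree between $1$ and $e$, so it takes each value at most $e$ times. Hence $\|\Gamma_\chi\|_2^2\le ge$.

It follows that $\|\Gamma-\mathbf 1\mathbf 1^T/L\|_2\le\sqrt{ge}$. Apply this to each coordinate of the vectors and use the Cauchy–Schwarz inequality. □

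**Lemma 3.** *Let $Y\in\mathbb R^{n\times K}$ have unit columns $Y_y$, indexed by $K$ distinct nodes. Suppose that every row has norm at most $1$ and that $\sigma_{r+1}(Y)\le1/(10\sqrt L)$. Then some column satisfies*

$$\|Y_y[R_y]\|>\frac1{10\sqrt L}.$$

*Proof.* Let $M\in\mathbb R^{K\times r}$ hold $r$ leading right singular vectors of $Y$, and put $\widehat Y=YMM^T$. Let $u_i$ and $v_y$ be the rows of $YM$ and $M$, viewed as column vectors. Then $\widehat Y_{iy}=\langle u_i,v_y\rangle$, and

$$\|u_i\|\le1,\qquad \sum_i\|u_i\|^2\le K,\qquad \sum_yv_yv_y^T=I_r.$$

Also $\|\widehat Y_y-Y_y\|\le1/(10\sqrt L)$, so $\|\widehat Y_y\|\ge0.9$.

*Choice of columns.* Since $\sum_y\|v_y\|^2=r$, the set $\mathcal H_0=\{y:\|v_y\|^2\le2r/K\}$ has at least $K/2$ elements. By (5) and Markov's inequality, at least half of the elements $a'$ satisfy $|\pi_{a'}(\mathcal H_0)|\ge0.9|\mathcal H_0|$.

If $a'$ is not regular, then by linearity the $L$ points $(0,s)$ have at most $L/2$ images. By (5), this happens for at most a tenth of the elements $a'$.

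We can therefore fix a regular $a'$ that is injective on a set $\mathcal H\subseteq\mathcal H_0$ with $|\mathcal H|\ge0.45K$. For this set,

$$\sum_{y\in\mathcal H}\|\widehat Y_y\|^2\ge0.36K,\qquad \sum_{y\in\mathcal H}\|v_y\|^4\le\frac{2r^2}{K}. \tag{14}$$

*Choice of rows.* Ignore rows with $u_i=0$. For the others, put $\bar u_i=u_i/\|u_i\|$ and $f(i,y)=\langle\bar u_i,v_y\rangle^2$. Note that $\sum_yf(i,y)=1$.

Let $\mathcal S$ be any set of at most $K$ of these rows. By (5), some $\pi_a$ is injective on a subset $\mathcal S'\subseteq\mathcal S$ with $|\mathcal S\setminus\mathcal S'|\le K/20$.

Attach $\bar u_i\bar u_i^T$ to the left vertex $\pi_a(i)$ for $i\in\mathcal S'$. Attach $v_yv_y^T$ to the right vertex $\pi_{a'}(y)$ for $y\in\mathcal H$. Attach zero to all other vertices. Apply Lemma 2 with the Frobenius inner product. By (14), (3) and $g\le c_0^\nu K/L$, its error term is at most

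$$\sqrt{ge}\,\sqrt K\,\sqrt{2r^2/K}=r\sqrt{2ge}\le\frac{K}{20L}.$$

Adjacent pairs satisfy $i\in R_y$, and the rows in $\mathcal S\setminus\mathcal S'$ contribute at most $K/20$ to the sum of $f$. Since $f\ge0$, we obtain

$$\sum_{y\in\mathcal H}\ \sum_{i\in\mathcal S\cap R_y}f(i,y)\ge\frac1L\left(\sum_{y\in\mathcal H}\sum_{i\in\mathcal S}f(i,y)-\frac K{10}\right). \tag{15}$$

*Averaging.* The vector $(\|u_i\|^2)_i$ has entries in $[0,1]$ and sum at most the integer $K$. It is therefore a convex combination of indicator vectors of sets of size at most $K$. Take the same combination of the inequalities (15). Since $\|u_i\|^2f(i,y)=\widehat Y_{iy}^2$, it follows from (14) that

$$\sum_{y\in\mathcal H}\|\widehat Y_y[R_y]\|^2\ge\frac{0.26K}{L}.$$

Thus some $y$ has $\|\widehat Y_y[R_y]\|\ge0.5/\sqrt L$, and then $\|Y_y[R_y]\|\ge0.4/\sqrt L$. □

We now turn to the stream. Let $D$ be the matrix of all discarded columns. Step II applies only orthogonal transformations on the right, so

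$$XX^T=BB^T+DD^T,\qquad \sigma_i(D)\le\sigma_i(X). \tag{16}$$

For the same reason, $\sigma_{r+1}(A)\le\sigma$ at every merge. By (8), every packet satisfies

$$\|P\|_2^2\le\beta\le b\sigma^2. \tag{17}$$

If $\sigma=0$, then $D=0$ and no phase is opened. In the next two lemmas we may therefore assume $\sigma>0$.

**Lemma 4.** *Let $D_\Phi$ consist of the packets of a phase with threshold $\theta$. Every row of $D_\Phi$ has mass at most $2p\theta$. Consequently $\|D_\Phi\|_F^2\le2np\theta$, and all run numbers are below $2^J$. Moreover,*

$$\theta\le2b\sigma^2. \tag{18}$$

*Proof.* Every packet of the phase has $\|P\|_2^2\le\beta\le\theta$. Before the last packet of an epoch, every row has mass below $\theta$ in that epoch. Its mass in the whole epoch is thus below $2\theta$. There are at most $p$ epochs, which gives the mass bounds. They hold after every packet, and each closed run has mass at least $\theta$. Hence no run number exceeds $2np<2^J$.

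A threshold set in Step III.1 satisfies (18) by (17). It remains to show that $p$ alarms in one phase imply $\theta\le b\sigma^2$.

Let $D^{(1)},\dots,D^{(p)}$ be the epochs of such a phase, and let $Z=[z_1\cdots z_p]$. Both kinds of alarm give $\|z_j^TD^{(j)}\|^2\ge\theta$; for a monitor alarm this follows from the left inequality in (2). By (8), $z_i^TD^{(j)}=0$ for $i<j$.

Choose unit vectors $v_j$ with $|z_j^TD^{(j)}v_j|^2\ge\theta$, and put $Y=[D^{(1)}v_1\cdots D^{(p)}v_p]$. This is $D_\Phi$ times a matrix with orthonormal columns. Hence $\|Y\|_2^2\le2np\theta$ and $\sigma_{r+1}(Y)\le\sigma$.

The matrix $Z^TY$ is triangular. The Cauchy–Binet formula and the inequalities of Cauchy–Schwarz and Hadamard give

$$\theta^p\le\det(Z^TY)^2\le\det(Z^TZ)\det(Y^TY)\le(2np\theta)^r\sigma^{2(p-r)}.$$

Thus $(\theta/\sigma^2)^{p-r}\le n^{3r}$. Since $p-r\ge r/\gamma$, we conclude that $\theta/\sigma^2\le n^{3\gamma}\le b$. □

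**Lemma 5.** *Put $H=200(L+p)b\sigma^2$. Every phase satisfies*

$$\|D_\Phi\|_2^2\le5(J+1)KH+\frac{100L}{t\ell}\|D_\Phi\|_F^2.$$

*Proof.* By (18), $H\ge100(L+p)\theta$. Call a node $y$ *heavy* if

$$\|D_y\|_2^2>H+\frac{100L}{t\ell}\|D_y\|_F^2.$$

Call a window *clean* if it closed and none of its packets raised an alarm. A clean window lies in one epoch, so it was examined in Step III.4, and all its monitors have $\|S_y\|_2^2<\theta$. By (2) with $j=0$ and by (9), a heavy node with a clean window satisfies

$$\|D_y[R_y]\|_2^2\le\theta+\frac{\|D_y\|_F^2}{t\ell}<\frac{\|D_y\|_2^2}{100L}. \tag{19}$$

Suppose that one level contains $K$ such nodes. For each, take a leading right singular vector $v_y$ of $D_y$, and form the unit vector $Y_y=D_yv_y/\|D_y\|_2$. Distinct nodes of one level have disjoint sets of columns. Hence the matrix of these vectors is $Y=D_\Phi M$, where $M$ has orthogonal columns of norm at most $H^{-1/2}$.

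By Lemma 4, each row of $Y$ has mass at most $2p\theta/H\le1$. By (16), $\sigma_{r+1}^2(Y)\le\sigma^2/H\le1/(100L)$. Lemma 3 now contradicts (19).

At each level, at most $p$ windows contain an alarm, and at most one nonempty window has not closed. Each window has $L$ nodes. By (4), the total number of heavy nodes is therefore at most

$$(J+1)\big(K+(p+1)L\big)\le2(J+1)K.$$

No node of level $0$ is heavy. Indeed, a run without its last packet has mass below $\theta$, so the whole run has squared spectral norm below $2\theta\le H$.

The nodes form $L$ binary trees, one for each label. On every path from a root to a leaf, select the first node that is not heavy. The selected nodes partition the packets of the phase. Each is a root or a child of a heavy node, so there are at most $L+4(J+1)K\le5(J+1)K$ of them. Finally, $\|D_\Phi\|_2^2\le\sum_y\|D_y\|_2^2$, where the sum is over the selected nodes. As none of them is heavy, the claim follows. □

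*Proof of Theorem 2.* If $\operatorname{rank}A\ge r$ at a merge, then $\operatorname{rank}AG\ge r$. Otherwise $AG'=0$, and the merge preserves the range. Since $\operatorname{rank}X\ge r$, the final $B$ has rank at least $r$, and so does $X\Omega$. Hence $Q>0$. The other conditions in (1) follow from $XV=X\Omega\widetilde V=UQ$ and the construction.

Put $E=X(I-\Omega\Omega^T)X^T$. Both $W_0$ and $W_1$ are contractions with range in that of $\Omega$, so $W_jW_j^T\preceq\Omega\Omega^T$. By (2) with $j=r$ and by (16),

$$\|E\|_2\le\min\left\{\varepsilon\tau^2/r,\ \|D\|_2^2\right\}. \tag{20}$$

In the decomposition

$$X-UQV^T=X(I-\Omega\Omega^T)+(X\Omega-UQ\widetilde V^T)\Omega^T,$$

the two terms have orthogonal row spaces. The second has norm $\sigma_{r+1}(X\Omega)\le\sigma$. Hence

$$\|X-UQV^T\|_2^2\le\sigma^2+\|E\|_2. \tag{21}$$

Weyl's inequality gives $Q_{ii}^2\ge\sigma_i^2(X)-\|E\|_2$, so

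$$\|X-UQV^T\|_F^2=\|X\|_F^2-\operatorname{tr}Q^2\le\tau^2+r\|E\|_2.$$

With (20), this proves (13).

To prove (12), we add up the phases. The threshold at least doubles from each phase to the next. By Lemma 4, the phases before the last $J$ have total mass at most

$$2np\cdot2b\sigma^2\sum_{j\ge J}2^{-j}\le4b\sigma^2\le H.$$

Apply Lemma 5 to the remaining phases. Since $L/t\le h^3$,

$$\|D\|_2^2\le6J(J+1)KH+\frac{100h^3}{\ell}\|D\|_F^2.$$

By (4), $KH\le200h^{11}r^2t(t+r)\sigma^2$. For large $n$ we also have $2400J(J+1)\le h$. By (16), $\|D\|_F^2\le r\|D\|_2^2+\tau^2$. Therefore

$$\|D\|_2^2\le\tfrac12h^{12}r^2t(t+r)\sigma^2+\frac{100h^3}{\ell}\left(r\|D\|_2^2+\tau^2\right).$$

If $\ell\ge200h^3r$, the term containing $\|D\|_2^2$ on the right can be absorbed on the left. Then (20) gives

$$\|E\|_2\le h^{12}r^2t(t+r)\sigma^2+200h^3\,\frac{\tau^2}{\ell}. \tag{22}$$

If $\ell<200h^3r$, then (22) follows from the first bound in (20).

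Since $h<2n^{\delta/20}$, both $h^{12}+1$ and $200h^3$ are at most $n^\delta$ for large $n$. Thus (21) and (22) give (12). □

*Proof of Corollary 1.* We have $\lambda\ge1$ and $\lambda^\rho\le n^{1/3}$. Take $\ell=\lceil r\lambda\rceil$ and $t=\lceil\lambda^\rho\log_2n\rceil$, which are admissible for large $n$. By Lemma 1, the second term in (10) is

$$O\big(nN\ell^\rho t^{-1}\log n\big)=O(nNr^\rho).$$

By the definition of $\lambda$, both $r^2\lambda^{2\rho}$ and $r^3\lambda^\rho$ are at most $n/(r\lambda)$. Since $\tau^2\le n\sigma^2$, the right side of (12) is $O\big(n^\delta\log^2n\cdot n/(r\lambda)\big)\sigma^2$. This gives the stated bound. For $\rho=1$ and $r\le n^{1/6}$, we have $\lambda=n^{1/3}/r$. □

*Proof of Corollary 2.* Take $\delta=0.001$, $t=\lceil n^{0.1465}\rceil$ and $\ell=\lceil n^{0.707}\rceil$. By Lemma 1, the second term in (10) is $O(Nn^{0.99995}\log n)=O(nN)$. Since $r\le t$ and $\tau^2/\ell\le n^{0.293}\sigma^2$, the right side of (12) is $O(r^2n^{0.294})\sigma^2$. The storage bound follows from Theorem 1. □

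## 5 | CONCLUSION

The properties and limits of the method are as follows.

**Asymptotical computational cost:** In the ranges of Corollaries 1 and 2, the method takes $O(nNr^\rho)$ operations, the same order as in [1]. For fixed rank this is proportional to the size of the input.

**Accuracy:** For fixed rank, the spectral factor falls from order $\sqrt n$ to $O(n^{0.147})$, and to $O(n^{1/3+\delta})$ without any fast multiplication. The Frobenius error is within $1+\varepsilon$ of optimal. These factors do not depend on $N$, on spectral gaps, or on the condition number.

**One-pass processing:** Each column is read once. Both singular factors are returned, and $XV=UQ$ holds exactly.

**Memory:** The gain in accuracy requires more memory than a sketch of size $O(r)$. For fixed rank, the storage is $O(n^{4/3+\delta}+N)$ with classical multiplication and $O(n^{1.71}+N)$ in Corollary 2.

**Limitations:** The constants are very large, and rounding errors are not analyzed. For $r\ge n^{1/4}$, the bound (12) does not improve the worst-case factor $O(\sqrt{n/r})$ given by (13). We prove no lower bound. In particular, we do not know whether a deterministic method of cost $O(nN)$ can reach a spectral factor $n^{o(1)}$ for $r=1$.

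## REFERENCES

1. Shishkin SL, Shalaginov A, Bopardikar SD. Fast approximate truncated SVD. Numer Linear Algebra Appl. 2019;26:e2246.
2. Halko N, Martinsson PG, Tropp JA. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Review. 2011;53(2):217–288.
3. Musco C, Musco C. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. Proceedings of NIPS; 2015.
4. Price E, Xun Z. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332; 2024.
5. Ghashami M, Liberty E, Phillips JM, Woodruff DP. Frequent Directions: simple and deterministic matrix sketching. SIAM J Comput. 2016;45(5):1762–1792.
6. Gu M, Eisenstat SC. Efficient algorithms for computing a strong rank-revealing QR factorization. SIAM J Sci Comput. 1996;17:848–869.
7. Bhattacharjee R, Dexter G, Musco C, Ray A, Sachdeva S, Woodruff DP. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. arXiv:2305.05826; 2023.
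8. Ivan T, Vladu A. A faster deterministic weak regularity lemma. arXiv:2612.09343; 2026.
9. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math; 2026.
10. Uznański P. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494; 2026.
11. Karnin Z, Liberty E. Online PCA with spectral bounds. Proceedings of COLT; 2015.
12. Heiman E, Schechtman G, Shraibman A. Deterministic algorithms for matrix completion. Random Struct Algorithms. 2014;45(2):306–317.
13. Cohen MB, Musco C, Pachocki J. Online row sampling. Proceedings of APPROX/RANDOM; 2016.
14. Guruswami V, Umans C, Vadhan S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. J ACM. 2009;56(4):Article 20.
15. Cheraghchi M. Applications of derandomization theory in coding. PhD thesis. Lausanne: EPFL; 2010.
16. Alon N, Goldreich O, Håstad J, Peralta R. Simple constructions of almost $k$-wise independent random variables. Random Struct Algorithms. 1992;3(3):289–304.
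17. Shoup V. New algorithms for finding irreducible polynomials over finite fields. Math Comp. 1990;54:435–447.
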